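# A Square-Root Law for the Generalized Globality of Single-Qubit Observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep matchgate circuit can have a barren plateau when only one qubit is measured, because the Jordan–Wigner map turns some single-qubit Paulis into long products of Majorana operators. We determine how much of this effect a better encoding can remove. In every representation of $n$ fermionic modes on $n$ qubits, whether or not by Pauli strings, some single-qubit Pauli has a component of generalized globality at least $\sqrt{4(n-1)/3}$ (for $n\ge4$). A Clifford encoding built from Steiner triple systems attains this bound asymptotically. For circuits forming matchgate 2-designs, the best variance that a Clifford readout and an input state can guarantee to all single-qubit observables is therefore $n^{-(1+o(1))\sqrt{n/12}}$. With $t$ non-Clifford Pauli rotations in the readout and $r$ unmeasured qubits, where $r+t+1\le n/3$, it is $n^{-\Theta(\sqrt{n/(r+t+1)})}$. Finally, superpolynomial concentration of some single-qubit loss occurs in every Pauli-rotation circuit that forms a 2-design over its group, has a connected anticommutation graph, and has $2^{o(n)}$ Pauli symmetries.

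---

*Introduction.* A variational model is hard to train from a random initialization when its loss concentrates [1]. For deep circuits, the amount of concentration is fixed by how the input and the measurement decompose under the circuit's Lie group [2, 3]. Diaz, García-Martín, Kazi, Larocca and Cerezo [4] carried out this decomposition for matchgate circuits. They found that the variance is governed by the number of Majorana factors in the observable, which they call generalized globality. In particular, measuring $Z$ on the middle qubit gives an inverse-polynomial variance, whereas measuring $X$ there gives a barren plateau (BP).

This example relies on the Jordan–Wigner map, which is known to be wasteful. It therefore raises a question: *Is there an encoding in which every single-qubit observable has small generalized globality?*

Encodings are usually optimized in the opposite direction, so that fermionic operators act on few qubits. There the optimal weight of a Majorana is logarithmic [5, 6], and geometric obstructions are known [7]. In our direction, constant degree is possible if one spends two modes per qubit [5]. Matchgates combined with Clifford gates have been studied for their simulability [8, 9], and Ref. [9] characterizes the Pauli encodings in which every $Z_j$ is quadratic. The orbits of Pauli strings under Pauli-generated groups have also been classified [10–12]. These results do not say how large an orbit must be if it is to contain a single-qubit operator, and we know of no earlier growing lower bound that holds for all encodings.

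In this work we show that the optimal globality is asymptotically $\sqrt{4n/3}$. We then find how far non-Clifford gates and unmeasured qubits can improve the variance, and we extend the obstruction beyond matchgates.

*Background.* We consider the loss

$$\ell_{\boldsymbol\theta}(\rho,O)=\mathrm{Tr}\big[VU(\boldsymbol\theta)\rho\,U^\dagger(\boldsymbol\theta)V^\dagger O\big].$$

Here $U(\boldsymbol\theta)$ is an $n$-qubit circuit generated by $\{Z_j\}\cup\{X_jX_{j+1}\}$. As in Ref. [4], we assume throughout that it forms a 2-design over its Lie group $G$. The *readout* $V$ is a fixed unitary on the same $n$ qubits. We write $O^V=V^\dagger OV$, and denote the variance of the loss by $\mathrm{Var}(\rho,O^V)$.

Let $c_{2j-1}=Z_1\cdots Z_{j-1}X_j$ and $c_{2j}=Z_1\cdots Z_{j-1}Y_j$ be the Majoranas, and let $P=Z^{\otimes n}$. Any $2n$ anticommuting Hermitian unitaries on $n$ qubits have the form $Vc_\mu V^\dagger$. Choosing $V$ thus amounts to choosing an arbitrary ancilla-free fermion-to-qubit encoding.

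For $S\subseteq[2n]$, the monomial $c_S$ is the ordered product of the $c_\mu$ with $\mu\in S$. Its *degree* is $|S|$ and its *globality* is $\min(|S|,2n-|S|)$. The second quantity expresses the parity-symmetric notion of Ref. [4], since multiplication by $P$ complements $S$. The monomials of degree $\kappa$ span a $G$-module $\mathcal B_\kappa$, and $M_\kappa$ denotes the component of $M$ in it. Theorem 1 of Ref. [4] states that

$$\mathrm{Var}(\rho,M)=\sum_{\kappa=1}^{2n-1}\frac{\mathcal P_\kappa(\rho)\mathcal P_\kappa(M)+\mathcal C_\kappa(\rho)\mathcal C_\kappa(M)}{\binom{2n}{\kappa}},\tag{1}$$

where $\mathcal P_\kappa(M)=\mathrm{Tr}[M_\kappa^\dagger M_\kappa]$ and $\mathcal C_\kappa(M)=i^{\kappa\bmod2}\,\mathrm{Tr}[PM_\kappa^\dagger M_{2n-\kappa}]$. We use the norm $\|M\|^2=2^{-n}\mathrm{Tr}[M^\dagger M]$, and we reserve the term BP for a variance that is exponentially small in $n$.

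*Results.* We begin with two lemmas. All proofs are in the Supplemental Information (SI). The first lemma converts globality into variance.

**Lemma 1.** *Let $M$ be Hermitian with $\|M\|=1$.*

*(a) If every monomial of $M$ has globality at least $g\ge1$, then for every state $\rho$,*

$$\mathrm{Var}(\rho,M)\le2\sqrt{(2n+1)\Big/\binom{2n}{g}}.$$

*(b) For $\rho_+=|+\rangle\langle+|\otimes|0\rangle\langle0|^{\otimes n-1}$,*

$$\mathrm{Var}(\rho_+,M)=\sum_{\kappa=1}^{2n-1}\|M_\kappa\|^2\binom{n-1}{\lfloor\kappa/2\rfloor}\Big/\binom{2n}{\kappa}.$$

Sharper versions of (a) are known at fixed degree [13, 14], but we need the degree to grow. The state $\rho_+$ comes from an example in Ref. [4].

The second lemma shows that globality survives the removal of a small subspace of monomials. We identify subsets of $[2n]$ with vectors in $\mathbb F_2^{2n}$, and write $\mathbf 1$ for the full set.

**Lemma 2.** *Let $V$ be a Clifford unitary, let $0\le r<n$, and let $L\subseteq\mathbb F_2^{2n}$ be a subspace containing $\mathbf1$. There is a Pauli $\sigma\in\{X_j,Z_j\}_{j\le n-r}$, with $\sigma^V\propto c_S$, such that every $T\in S+L$ satisfies*

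$$|T|^2+1\ge\frac{n}{r+\dim L}.$$

We can now answer our question. Expand the $3n$ operators $X_j^V,Y_j^V,Z_j^V$ in monomials. Let $\gamma(V)$ be the largest globality that occurs, and $\delta(V)$ the largest degree.

**Theorem 1.** *For $n\ge4$, every $n$-qubit unitary $V$ satisfies*

$$\gamma(V)\ge\sqrt{\frac{4(n-1)}3},\qquad\delta(V)\ge\sqrt{\frac{4(2n-1)}3}.$$

*As $n\to\infty$, each bound is attained up to a factor $1+o(1)$ by a suitable Clifford unitary.*

The two directions of the fermion–qubit correspondence thus have very different costs. Majoranas can be written with $O(\log n)$ Paulis each, while writing all single-qubit Paulis requires $\Theta(\sqrt n)$ Majoranas.

The lower bound has a simple origin. If every single-qubit Pauli has degree at most $w$, then flipping the sign of one Majorana disturbs at most $3w/4$ qubits on average. The operator performing that flip therefore has mean degree at most $3w^2/4$. But this operator is the product of the other $2n-1$ Majoranas.

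Next we turn to trainability. A *single-qubit observable* is an operator $aX_j+bY_j+cZ_j$ with $(a,b,c)$ a real unit vector. Define

$$\mathcal V(n,r,t)=\sup_{V,\rho}\ \min_O\ \mathrm{Var}(\rho,O^V).$$

Here $O$ ranges over the single-qubit observables on the first $n-r$ qubits, and $\rho$ over all states. The readout may contain any number of Clifford gates and at most $t$ rotations $e^{i\phi p}$, with arbitrary angles $\phi$ and Pauli strings $p$.

**Theorem 2.** *For matchgate 2-designs, as $n\to\infty$,*

$$\mathcal V(n,0,0)=n^{-(1+o(1))\sqrt{n/12}}.$$

*Moreover, uniformly over $r,t\ge0$ with $r+t+1\le n/3$,*

$$\mathcal V(n,r,t)=n^{-\Theta\left(\sqrt{n/(r+t+1)}\right)}.$$

*The lower bounds are achieved with the input $\rho_+$.*

The exponential concentration found in Ref. [4] can thus be removed for all single-qubit observables at once by a Clifford readout. Superpolynomial concentration cannot. Since $\mathcal V$ is nondecreasing in $r$ and $t$, we obtain the cost of removing it.

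**Corollary 1.** *For $r<n$, one has $\mathcal V(n,r,t)\ge1/\mathrm{poly}(n)$ if and only if $r+t\in\Omega(n)$.*

One could instead try to change the circuit. The *anticommutation graph* of a set of Pauli strings joins the pairs that anticommute. A *Pauli symmetry* is a Pauli string, taken up to phase, that commutes with the whole set.

**Theorem 3.** *Consider an $n$-qubit circuit generated by Pauli strings with a connected anticommutation graph, and forming a 2-design over its Lie group. Suppose that it has $2^r$ Pauli symmetries, with $2r+1\le n/3$. For large $n$, there is a single-qubit Pauli whose loss variance is at most*

$$n^{-\Omega\left(\sqrt{n/(r+1)}\right)}$$

*for every input state. The implied constant is absolute.*

Connectivity is needed to exclude examples such as independent single-qubit rotations. For $r=1$ the order of the exponent is optimal, as one sees by conjugating the matchgate generators with the Clifford of Theorem 2.

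*Illustrative examples.* The standard encodings are far from optimal. Jordan–Wigner has $\gamma\ge n-1$. In the complete ternary-tree encoding [6], a Pauli on the root qubit anticommutes with about two thirds of the Majoranas, so its globality is about $2n/3$.

The square-root scaling is already reached by a CNOT circuit. Let $m=\lceil\sqrt n\rceil\ge2$ and set

$$Z_j^V=Z_jZ_{j+1}\cdots Z_{j+m-1},\qquad X_j^V=\prod_{l\ge0}X_{j-lm}X_{j-lm-1},$$

omitting factors with indices outside $[n]$. The supports of $Z_i^V$ and $X_j^V$ share two, one or zero qubits when $i<j$, $i=j$ or $i>j$, respectively. The commutation relations are therefore correct. Since $Z_i$ and $X_iX_{i-1}$ are quadratic and $X_1$ is linear, $\delta(V)\le4m$.

Globality is subadditive under products. In this encoding, every Pauli string on $o(\sqrt n)$ qubits therefore has globality $o(n)$. By Lemma 1(b), no such string has a BP on $\rho_+$ unless it is conserved.

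Finally, a non-Clifford readout can help even though it obeys Theorem 1. Applying $\sqrt{\mathrm{SWAP}}$ to two qubits places a quarter of the squared norm of each single-qubit observable on either qubit. A qubit of high globality can thereby acquire a low-globality component from a partner. This is how the dependence on $t$ in Theorem 2 is achieved.

*Discussion and Outlook.* Locality on qubits and generalized locality cannot be made to agree by a change of encoding, and their unavoidable mismatch is of order $\sqrt n$. The result also applies outside variational computing. A fermionic processor that stores $n$ qubits in $n$ modes needs Majorana degree $(1+o(1))\sqrt{8n/3}$ to represent all single-qubit Paulis exactly.

Several questions remain. We have not found the sharp constant in Theorem 2 when $r+t>0$. We also have not extended Theorem 1 to arbitrary unitaries with $r$ unmeasured qubits, nor Theorem 3 to generators that are sums of Pauli strings.

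## References

[1] J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, Nat. Commun. **9**, 4812 (2018).

[2] E. Fontana *et al.*, Nat. Commun. **15**, 7171 (2024).

[3] M. Ragone *et al.*, Nat. Commun. **15**, 7172 (2024).

[4] N. L. Diaz, D. García-Martín, S. Kazi, M. Larocca, and M. Cerezo, Showcasing a barren plateau theory beyond the dynamical Lie algebra, arXiv:2310.11505.

[5] S. Bravyi and A. Kitaev, Fermionic quantum computation, Ann. Phys. **298**, 210 (2002).

[6] Z. Jiang, A. Kalev, W. Mruczkiewicz, and H. Neven, Quantum **4**, 276 (2020).

[7] T. Guaita, J. Eisert, and Z. Zimborás, On the locality of qubit encodings of local fermionic modes, arXiv:2401.10077.

[8] R. Jozsa and A. Miyake, Proc. R. Soc. A **464**, 3089 (2008).

[9] A. M. Projansky, J. Necaise, and J. D. Whitfield, Gaussianity and simulability of Cliffords and matchgates, arXiv:2410.10068.

[10] G. Aguilar, S. Cichy, J. Eisert, and L. Bittel, Full classification of Pauli Lie algebras, arXiv:2408.00081.

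[11] H. Cuypers, Dynamical Lie algebras generated by Pauli strings and quadratic spaces over $\mathbb F_2$, arXiv:2603.08373.

[12] R. Gargiulo, P. Herringer, and R. Zeier, From Pauli strings to quantum dynamics: A unified characterization, arXiv:2606.09773.

[13] W. Linz, $L$-systems and the Lovász number, arXiv:2402.05818.

[14] E. R. Anschuetz, C.-F. Chen, B. T. Kiani, and R. King, Strongly interacting fermions are non-trivial yet non-glassy, arXiv:2408.15699.

[15] C. Buchanan *et al.*, Odd covers of graphs, J. Graph Theory **104**, 420 (2023).

[16] A. Golovnev, O. Regev, and O. Weinstein, The minrank of random graphs, IEEE Trans. Inf. Theory **64**, 6990 (2018).

[17] J. McLaughlin, Some subgroups of $SL_n(\mathbb F_2)$, Illinois J. Math. **13**, 108 (1969).

---

# Supplemental Information

## I. Preliminaries

The monomials are orthonormal, coincide with the Pauli strings up to phase, and obey

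$$c_Sc_T\propto c_{S+T},\qquad c_Sc_T=(-1)^{|S||T|+|S\cap T|}c_Tc_S.\tag{S1}$$

Let $\mathcal F_d$ be the span of the monomials of degree at most $d$. Then $\mathcal F_d\mathcal F_e\subseteq\mathcal F_{d+e}$ and $P\mathcal F_dP=\mathcal F_d$.

We use three classical theorems.

- **Witt.** Two independent lists of Pauli strings with the same commutation relations are related, up to signs, by a Clifford unitary.
- **Turán.** A graph with $N$ vertices and average degree at most $d$ has an independent set of size at least $N/(d+1)$.
- **Kirkman.** If $u\equiv1\pmod6$, there is a Steiner triple system on $u$ points. This is a family of $u(u-1)/6$ triples covering each pair exactly once.

## II. Proof of Lemma 1

Set $N_\kappa=2^n\mathcal P_\kappa(\rho)=\sum_{|S|=\kappa}|\mathrm{Tr}[\rho c_S]|^2$. The operators $c_\mu\otimes c_\mu$ are commuting Hermitian unitaries. For $y>0$, the product $\prod_\mu(1+iy\,c_\mu\otimes c_\mu)$ therefore has operator norm $(1+y^2)^n$. Since $c_S^\dagger=(-1)^{\lfloor|S|/2\rfloor}c_S$, its expectation in $\rho\otimes\rho$ is

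$$\sum_{\kappa\text{ even}}y^\kappa N_\kappa+i\sum_{\kappa\text{ odd}}y^\kappa N_\kappa.$$

Hence $y^{2\kappa}N_\kappa^2\le(1+y^2)^{2n}$. For $0<\kappa<2n$, choose $y^2=\kappa/(2n-\kappa)$. The $\kappa$-th term is then the largest of the $2n+1$ terms in the binomial expansion, so

$$N_\kappa^2\le(2n+1)\binom{2n}\kappa.\tag{S2}$$

By Cauchy–Schwarz, $|\mathcal C_\kappa|^2\le\mathcal P_\kappa\mathcal P_{2n-\kappa}$. By the arithmetic–geometric mean inequality, the coherence terms in Eq. (1) then sum to at most the purity terms. Thus

$$\mathrm{Var}(\rho,M)\le2\sum_{\kappa=1}^{2n-1}\|M_\kappa\|^2N_\kappa\Big/\binom{2n}\kappa,$$

and (a) follows from Eq. (S2).

The stabilizer group of $\rho_+$ is generated by $X_1=c_1$ and $Z_j\propto c_{2j-1}c_{2j}$ for $j\ge2$. Counting its elements by degree gives $N_\kappa=\binom{n-1}{\lfloor\kappa/2\rfloor}$. No element is proportional to $P$, so all coherences of $\rho_+$ vanish. This proves (b). ∎

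We record that for large $n$ and $2\le g\le2\sqrt n$,

$$2\sqrt{(2n+1)\Big/\binom{2n}g}\le n^{-\Omega(g)}.\tag{S3}$$

This is immediate for $g=2$. For $g\ge3$ it follows from $\binom{2n}g\ge(2n/g)^g\ge n^{g/2}$.

## III. Proof of Lemma 2

All matrices here are over $\mathbb F_2$. By Eq. (S1), commutation is described by the matrix $K=I+\mathbf1\mathbf1^T$, and $K^2=I$ because $2n$ is even. Let $x_j,z_j$ be the index vectors of $X_j^V,Z_j^V$. They form a symplectic basis for $K$, and inverting their Gram matrix gives

$$\sum_{j=1}^n(x_jz_j^T+z_jx_j^T)=K^{-1}=I+\mathbf1\mathbf1^T.\tag{S4}$$

Identities of this type arise for odd covers of complete graphs [15]. We combine it with the standard fact that a sparse matrix with nonzero diagonal has large rank [16].

For $j\le n-r$, choose minimum-weight vectors $x_j'\in x_j+L$ and $z_j'\in z_j+L$. Let $w$ be the largest of their weights, and set

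$$A=\sum_{j\le n-r}(x_j'z_j'^T+z_j'x_j'^T).$$

This matrix is symmetric, has zero diagonal, and has at most $2nw^2$ nonzero entries. It is thus the adjacency matrix of a graph of average degree at most $w^2$. On an independent set, $A+I$ restricts to the identity. Turán's theorem gives

$$\mathrm{rank}(A+I)\ge\frac{2n}{w^2+1}.$$

Now let $E$ be the space of vectors having zero dot product with $L$ and with every $x_j$, $j>n-r$. Its codimension is at most $r+\dim L$. For $\xi,\eta\in E$, Eq. (S4) gives $\xi^TA\eta=\xi^T\eta$. The form $A+I$ therefore vanishes on $E\times E$, so its rank is at most $2(r+\dim L)$.

Comparing the two bounds gives $w^2+1\ge n/(r+\dim L)$. Take $\sigma$ to be a Pauli whose coset has minimum weight $w$. ∎

## IV. Proof of the lower bounds in Theorem 1

Here $V$ is an arbitrary unitary. The symbol $\sigma$ ranges over the $3n$ operators $X_j^V,Y_j^V,Z_j^V$, and Pauli strings and weights refer to these operators.

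For a unitary $M$, let $\mathrm{wt}(M)$ be its mean Pauli weight, with the squared moduli of its Pauli coefficients as probabilities. A nonidentity Pauli on one qubit anticommutes with two of the three Paulis there. Hence

$$\mathrm{wt}(M)=\frac18\sum_\sigma\|M\sigma M^\dagger-\sigma\|^2.\tag{S5}$$

Put $w=\gamma(V)$. We have $w\ge1$, since $1$ and $P$ commute. If $w\ge n/2$ the claim follows from $n\ge4$, so assume $2w<n$.

**Step 1: separating low and high degrees.** For $d<n$, the spaces $\mathcal F_d$ and $P\mathcal F_d$ are orthogonal. We may therefore define $\vartheta(a+Pb)=a-Pb$ for $a,b\in\mathcal F_{2w}$. This map preserves adjoints. It is multiplicative on pairs of elements of $\mathcal F_w+P\mathcal F_w$, because

$$(a+Pb)(a'+Pb')=(aa'+PbPb')+P(PaPb'+ba').\tag{S6}$$

Every $\sigma$ lies in $\mathcal F_w+P\mathcal F_w$, and the Pauli relations are quadratic. The operators $\vartheta(\sigma)$ therefore satisfy the same relations. These have a unique representation in dimension $2^n$, so there is a unitary $Q$ with $\vartheta(\sigma)=Q\sigma Q^\dagger$ for all $\sigma$.

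For an arbitrary operator $M$, define

$$a(M)=\tfrac12(M+QMQ^\dagger),\qquad b(M)=\tfrac12P(M-QMQ^\dagger).$$

By the parallelogram law, $M\mapsto(a(M),b(M))$ is a linear isometry. It sends $\sigma=a+Pb$ to $(a,b)$, and it respects the product rule in Eq. (S6). It therefore maps Pauli strings of weight at most $l$ into $\mathcal F_{lw}\oplus\mathcal F_{lw}$.

**Step 2: comparing degree and weight.** For a unitary $M$, set

$$\Delta(M)=\sum_\kappa\kappa\left(\|a(M)_\kappa\|^2+\|b(M)_\kappa\|^2\right).$$

Let $M_{>l}$ be the part of $M$ with Pauli weight greater than $l$. By Step 1, only $M_{>l}$ contributes to degrees above $lw$. Since the map is an isometry,

$$\sum_{\kappa>lw}\left(\|a(M)_\kappa\|^2+\|b(M)_\kappa\|^2\right)\le\|M_{>l}\|^2.$$

Sum over $l\ge0$. On the left, degree $\kappa$ is counted $\lceil\kappa/w\rceil$ times. The right side sums to $\mathrm{wt}(M)$. Therefore

$$\Delta(M)\le w\,\mathrm{wt}(M).\tag{S7}$$

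**Step 3: operators of small weight.** Let $f_\mu=ic_\mu P$. This Hermitian unitary is proportional to $c_{[2n]\setminus\{\mu\}}$, and it anticommutes with $c_S$ exactly when $\mu\in S$. Set $U_\mu=f_\mu Q$. For $\sigma=a+Pb$ with $a,b\in\mathcal F_w$,

$$U_\mu\sigma U_\mu^\dagger=f_\mu(a-Pb)f_\mu=f_\mu af_\mu+Pf_\mu bf_\mu.$$

Each monomial of $a$ or $b$ changes sign for at most $w$ values of $\mu$. By orthogonality, $\sum_\mu\|U_\mu\sigma U_\mu^\dagger-\sigma\|^2\le4w$. Equation (S5) then gives

$$\sum_{\mu=1}^{2n}\mathrm{wt}(U_\mu)\le\frac{3nw}2.\tag{S8}$$

**Step 4: the same operators have large degree.** Write $Q=\sum_Sq_Sc_S$, with $\sum_S|q_S|^2=1$. Since $QU_\mu Q^\dagger=Qf_\mu$,

$$a(U_\mu)=\sum_{S\not\ni\mu}q_Sf_\mu c_S,\qquad b(U_\mu)=\sum_{S\ni\mu}q_SPf_\mu c_S.$$

The terms of the first sum are distinct monomials of degree $2n-1-|S|$. Those of the second are distinct monomials of degree $|S|-1$. Hence

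$$\sum_\mu\Delta(U_\mu)=\sum_S|q_S|^2\Big[(2n-|S|)(2n-|S|-1)+|S|(|S|-1)\Big]\ge2n(n-1),$$

because the bracket is smallest at $|S|=n$. Equations (S7) and (S8) now give $3nw^2/2\ge2n(n-1)$. This is the bound on $\gamma(V)$.

For the degree, put $w=\delta(V)$ and take $Q=1$, so that $a(M)=M$ and $b(M)=0$. The conclusion of Step 1 then holds with no restriction on $w$, and Steps 2 and 3 apply with $b=0$. Step 4 gives $\sum_\mu\Delta(U_\mu)=2n(2n-1)$. Thus $w^2\ge4(2n-1)/3$. ∎

## V. Encodings attaining the bounds in Theorem 1

In this section monomials are taken up to phase.

**Supplemental Definition 1.** A *register* of $k$ qubits is a list of monomials $(x_j,z_j)_{j\le k}$ with the commutation relations of $(X_j,Z_j)_{j\le k}$. Its single-qubit Paulis are $x_j$, $z_j$ and $y_j=x_jz_j$, and its degree is the largest of their degrees. Let $D(m)$ be the least $d$ such that, for every $k\le m$, some register of $k$ qubits on $2k$ Majoranas has degree at most $d$.

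Clearly $D$ is nondecreasing and $D(m)\le2m$. By Witt's theorem, every register has the form $(X_j^V,Z_j^V)_{j\le k}$ for a Clifford $V$. We first obtain many quadratic qubits by using one layer of a ternary tree [6].

**Supplemental Lemma 1.** *On $2k+1$ Majoranas there is a register of $k$ qubits consisting of even monomials, in which at least $k/2$ qubits have degree two and the others have degree at most $6D(k)$.*

*Proof.* Choose $l=\lceil k/2\rceil$ disjoint triples of Majoranas. Each triple $c,c',c''$ gives the qubit $(cc',c'c'')$.

The $l$ triple products and the unused Majoranas form $2(k-l)+1$ pairwise anticommuting odd monomials $\eta_0,\eta_1,\dots$. They have degree at most three and commute with the $l$ qubits. The products $\eta_0\eta_i$, $i\ge1$, are then $2(k-l)$ anticommuting even monomials of degree at most six. Substitute them for the Majoranas in an optimal register of $k-l$ qubits. ∎

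**Supplemental Theorem 1.** $D(m)\le(1+o(1))\sqrt{8m/3}$.

*Proof.* We divide the modes into groups and cancel the signs between groups with Klein factors, that is, pairwise anticommuting even operators. A Steiner triple system lets each qubit supply the signs for three pairs of groups.

**Step 1: groups and inner qubits.** Fix an integer $s\ge4$ and let $m$ be large. Let $u\equiv1\pmod6$ be maximal subject to

$$\frac{u(u-1)}6(s^2+3s)+u\binom s2+us\le m.\tag{S9}$$

Divide the $m$ modes as evenly as possible into $us$ groups, each with at most $h=\lceil m/(us)\rceil$ modes. Label the groups by $\alpha=(A,i)$, with *class* $A\in[u]$ and $i\in\mathbb Z_s$.

In group $\alpha$, single out one Majorana $e_\alpha$, and let $P_\alpha$ be the product of all Majoranas of the group. Apply Supplemental Lemma 1 to the Majoranas of the group other than $e_\alpha$. Altogether this gives $m-us$ *inner qubits*, which commute with every $e_\alpha$ and $P_\alpha$. All have degree at most $\lambda=6D(h)$, and at least half are quadratic.

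**Step 2: cells.** Take a Steiner triple system on the classes. Assign to each triple a *cell* of $s^2+3s$ inner qubits, including $3s+1$ quadratic ones. Assign one further inner qubit to each pair of groups in the same class. These assignments can be made disjoint, by Eq. (S9) and the inequality $2(3s+1)\le s^2+3s$.

Consider the cell of a triple $\{A,B,C\}$. Label its $3s+1$ chosen quadratic qubits by $0$ and by the groups in these three classes. Define

$$\pi_{(A,i)}=x_0z_{(A,i)},\qquad\pi_{(B,i)}=y_0z_{(B,i)},\qquad\pi_{(C,i)}=z_0z_{(C,i)}.$$

These $3s$ monomials are independent and have degree at most four. Two of them anticommute exactly when their classes differ.

Now consider $s^2+3s$ abstract qubits, labelled by the points of $\mathbb Z_s^2$ and by the same $3s$ groups. The strings

$$Z_{(A,i)}\prod_jX_{i,j},\qquad Z_{(B,j)}\prod_iY_{i,j},\qquad Z_{(C,k)}\prod_{i+j=k}Z_{i,j}\tag{S10}$$

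are independent and have the same commutation relations as the $\pi_\alpha$. By Witt's theorem, we can choose a new register for the cell in which the $\pi_\alpha$ take the form (S10).

Each new single-qubit Pauli has degree at most $(s^2+3s)\lambda$. It anticommutes with at most two of the $\pi_\alpha$. Indeed, a grid qubit meets three strings, in $X$, $Y$ and $Z$ respectively, and every other qubit meets only one. From now on we use these new inner qubits.

**Step 3: Klein factors.** On the qubit assigned to two groups of the same class, give $x$ to one group and $z$ to the other. Let $R_\alpha$ be the product of the $s-1$ operators so given to $\alpha$ and of the $\pi_\alpha$ from the $(u-1)/2$ cells involving its class.

Groups in different classes share exactly one cell, where their factors anticommute. Groups in the same class have commuting factors in every cell and anticommuting factors on their pair qubit. Thus the $R_\alpha$ pairwise anticommute. They have degree at most $2u+s\lambda$, and each inner single-qubit Pauli anticommutes with at most two of them.

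**Step 4: the full register.** For an inner single-qubit Pauli $p$, set

$$\hat p=p\prod_{\alpha:\ pR_\alpha=-R_\alpha p}P_\alpha.$$

We claim that the $m-us$ pairs $(\hat x_j,\hat z_j)$ and the $us$ pairs $(e_\alpha R_\alpha,P_\alpha)$ form a register.

- The $P_\alpha$ commute with each other and with all inner operators. Hence the $\hat p$ have the same relations as the $p$, satisfy $\hat x_j\hat z_j=\hat y_j$, and commute with every $P_\alpha$.
- The operator $e_\alpha R_\alpha$ anticommutes with $P_\beta$ exactly when $\alpha=\beta$.
- For $\alpha\ne\beta$, the operators $e_\alpha R_\alpha$ and $e_\beta R_\beta$ commute, since the $e$'s and the $R$'s each contribute a sign.
- The operator $e_\alpha R_\alpha$ commutes with $\hat p$, since a sign between $R_\alpha$ and $p$ is cancelled by the sign between $e_\alpha$ and $P_\alpha$.

Each $P_\alpha$ has degree at most $2h$. The degree of the register is therefore at most

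$$4h+2u+6(s^2+3s)D(h).\tag{S11}$$

**Step 5: asymptotics.** For fixed $s$ and $m\to\infty$,

$$u\sim\sqrt{\frac{6m}{s^2+3s}},\qquad h\sim\sqrt{\frac{(1+3/s)\,m}6}.$$

Taking $s=4$ and using $D(h)\le2h$ in Eq. (S11) shows that $D(m)\in O(\sqrt m)$. For every fixed $s$, the last term of Eq. (S11) is therefore $O(m^{1/4})$. It follows that

$$\limsup_{m\to\infty}\frac{D(m)}{\sqrt m}\le\sqrt{\frac{8(1+3/s)}3}+\frac{2\sqrt6}s.$$

Letting $s\to\infty$ completes the proof. ∎

This gives the claim about $\delta$ in Theorem 1. For $\gamma$ we use the parity operator to split the system into commuting blocks.

**Supplemental Lemma 2.** *Let $0\le r<n$ and $m=\lceil(n-r)/(2r+2)\rceil$. There is a Clifford $V$ such that every single-qubit Pauli $\sigma$ on the first $n-r$ qubits satisfies $\sigma^V\propto c_S$ or $\sigma^V\propto Pc_S$, with $1\le|S|\le D(m)+1$.*

*Proof.* Reserve $2r$ Majoranas. Divide the others into $2r+2$ blocks, each of even size at most $2m$. Assign to each block a different operator $e$ from the list consisting of $1$, $P$ and the reserved Majoranas. Replace each $c_\mu$ in the block by $c_\mu e$.

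The resulting operators anticommute within a block and commute between blocks. Substitute them into an optimal register for each block. This gives $n-r$ qubits. Each of their Paulis is a nonempty product of at most $D(m)$ Majoranas from one block, times a power of that block's $e$. ∎

Taking $r=0$ gives $\gamma(V)\le D(\lceil n/2\rceil)+1\le(1+o(1))\sqrt{4n/3}$. This completes the proof of Theorem 1.

## VI. Proof of Theorem 2

**Upper bounds.** Commuting the Clifford gates past the rotations, write $V=V_1V_0$. Here $V_1$ is Clifford, and $V_0$ is a product of at most $t$ rotations about monomials $c_{T_i}$. Let $L$ be the span of $\mathbf1$ and the $T_i$, so that $\dim L\le t+1$.

Conjugating $c_S$ by a rotation about $c_T$ gives a combination of $c_S$ and $c_{S+T}$. If $\sigma^{V_1}\propto c_S$, all monomials of $\sigma^V$ are therefore indexed by $S+L$. This coset is closed under complementation. By Lemma 2, there is a $\sigma$ on the first $n-r$ qubits for which all of them have globality at least

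$$g=\left\lceil\sqrt{\frac n{r+t+1}-1}\,\right\rceil\ge2.$$

Lemma 1(a) and Eq. (S3) give $\mathcal V(n,r,t)\le n^{-\Omega(g)}$.

When $r=t=0$, each $\sigma^V$ is a single monomial. Theorem 1 then lets us take $g=\lceil\sqrt{4(n-1)/3}\,\rceil$. Using $\binom{2n}g\ge(2n/g)^g$, we obtain

$$\ln\mathcal V(n,0,0)\le-\frac g2\ln\frac{2n}g+O(\ln n)=-(1+o(1))\sqrt{\frac n{12}}\,\ln n.$$

**Lower bounds.** We use the input $\rho_+$. By Lemma 1(b), each monomial contributes a nonnegative amount to the variance. For globality $1\le g\le O(\sqrt n)$, the contribution is its squared coefficient times at least

$$\binom{n-1}{\lceil g/2\rceil-1}\Big/\binom{2n}g=\exp\left[-\frac g2\ln\frac ng+O(g+\ln n)\right].\tag{S12}$$

For $r=t=0$, take the Clifford of Supplemental Lemma 2. Every single-qubit observable becomes a unit combination of three monomials with $1\le g\le(1+o(1))\sqrt{4n/3}$. Since $g\ln(n/g)$ is increasing in this range, Eq. (S12) matches the upper bound.

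In general, put $r'=r+\lfloor t/3\rfloor$, so that $3(r'+1)\ge r+t+1$. Let $V_1$ be the Clifford of Supplemental Lemma 2 for $r'$, and call the first $n-r'$ qubits *good*. Their Paulis have globality between $1$ and some $w\in O(\sqrt{n/(r+t+1)})$.

Pair each of the other $\lfloor t/3\rfloor$ measured qubits with a different good qubit. After $V_1$, apply to each pair the gate

$$W=\frac{1+i\,\mathrm{SWAP}}{\sqrt2}\propto e^{i\pi XX/8}e^{i\pi YY/8}e^{i\pi ZZ/8}.$$

This uses at most $t$ rotations. For a single-qubit observable on either member of a pair,

$$W^\dagger(O\otimes1)W=\tfrac12\,O\otimes1+\tfrac12\,1\otimes O+\tfrac i2[O\otimes1,\mathrm{SWAP}].$$

The commutator contains only two-qubit Pauli strings. Every measured observable therefore keeps squared norm at least $1/4$ on the single-qubit Paulis of a good qubit. The left side of Eq. (S12) is at least $(2n)^{-g}$, so the variance is at least $\frac14(2n)^{-w}$. ∎

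## VII. Proof of Theorem 3

We view Pauli strings up to phase as vectors of a binary symplectic space. Conjugation by $e^{i\pi p/4}$ acts as the *transvection* that adds $p$ to each vector anticommuting with $p$. This link between Pauli Lie groups and transvection groups is developed in Refs. [11, 12]. We need the following case of McLaughlin's classification.

**Theorem (McLaughlin [17]).** *Let $k\ge2$, and let $\Gamma\subseteq\mathrm{Sp}(2k,\mathbb F_2)$ be irreducible and generated by transvections. Then $\Gamma$ is one of the following:*

- *the full symplectic group;*
- *the orthogonal group of a nondegenerate quadratic form;*
- *$S_{2k+1}$, acting on the even-weight vectors of $\mathbb F_2^{2k+1}$;*
- *$S_{2k+2}$, acting on the even-weight vectors of $\mathbb F_2^{2k+2}$ modulo the all-ones vector.*

**Step 1: an irreducible subgroup.** Let $E$ be the span of the generators. Its symplectic complement has dimension $r$. Hence $\dim E=2n-r$, and the radical $R=E\cap E^\perp$ has dimension at most $r$. Thus $\dim(E/R)=2k$ with $k\ge n-r$.

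Starting from any generator, we choose generators that are independent modulo $R$ and induce a connected graph. Suppose that the chosen ones, together with $R$, span a proper subspace $E'\subset E$. By connectivity, some generator outside $E'$ anticommutes with a generator inside $E'$. It therefore anticommutes with a chosen one, and we add it.

The process ends with $2k$ generators spanning a nondegenerate space $E_0$. Let $\Gamma$ be the group generated by their transvections on $E_0$. A nonzero invariant subspace contains a vector that anticommutes with some chosen generator. It then contains that generator and, by connectivity, all the others. So $\Gamma$ is irreducible.

**Step 2: reduction to an orbit average.** Choose a Clifford $V$ such that $p\mapsto p^V$ takes $E_0$ to the Pauli strings on the first $k$ qubits. For a single-qubit Pauli $\sigma$, write $\sigma^V=\sigma'\otimes\sigma''$ accordingly. Let $\mathcal O$ be the orbit of $\sigma'$ under any subgroup of $\Gamma$.

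Every element of $\Gamma$ is implemented by a unitary in the circuit's Lie group. The 2-design property and the invariance of the Haar measure therefore give

$$\mathbb E[\ell^2]\le\max_\omega\frac1{|\mathcal O|}\sum_{p\in\mathcal O}\mathrm{Tr}[\omega(p\otimes\sigma'')]^2\le\max_{\omega'}\frac1{|\mathcal O|}\sum_{p\in\mathcal O}\mathrm{Tr}[\omega'p]^2.\tag{S13}$$

Here $\omega$ and $\omega'$ range over states of $n$ and $k$ qubits. The second inequality follows by measuring $\sigma''$ and using convexity. The right side bounds the variance for every input.

**Step 3: symplectic and orthogonal groups.** The single-qubit Paulis generate all strings, so we can choose $\sigma$ with $\sigma'$ not proportional to the identity. By Witt's theorem for quadratic forms, its $\Gamma$-orbit contains all nonzero vectors in a level set of a nondegenerate quadratic form. Hence

$$|\mathcal O|\ge2^{2k-1}-2^{k-1}-1\ge4^{k-1}.$$

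The sum of $\mathrm{Tr}[\omega'p]^2$ over all Pauli strings is at most $2^k$. Equation (S13) is thus at most $2^{2-k}$, which is stronger than required.

**Step 4: symmetric groups.** In both remaining cases, $\Gamma$ contains $S_{2k+1}$ acting on even-weight vectors. The $2k+1$ vectors of weight $2k$ span the space and are permuted 2-transitively. They therefore either all commute or all anticommute, and nondegeneracy forces the latter.

We may thus choose $V$ so that $2k$ of them become $c_1,\dots,c_{2k}$. If $\sigma'\propto c_{S'}$, its orbit under $S_{2k}$ consists of all monomials of degree $|S'|$ in these Majoranas.

Let $L$ be spanned by $\mathbf1$ and the singletons $\{\nu\}$ with $\nu>2k$, so that $\dim L\le2r+1$. This space contains $[2k]$ and the index set of every Pauli string on the last $n-k$ qubits. The coset associated with $\sigma^V$ therefore contains both $S'$ and $[2k]\setminus S'$.

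Lemma 2, applied with no unmeasured qubits, supplies a $\sigma$ for which both sets have size at least

$$g=\left\lceil\sqrt{\frac n{2r+1}-1}\,\right\rceil\ge2.$$

Applying Eq. (S2) on $k$ qubits bounds Eq. (S13) by $\sqrt{(2k+1)/\binom{2k}g}$. Since $k\ge5n/6$, Eq. (S3) shows that this is $n^{-\Omega(\sqrt{n/(r+1)})}$. ∎
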